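\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tq}{\tilde q}

\begin{document}
\begin{frontmatter}

\title{An Arbitrarily Small Energy Tank Replaces Acceleration and Jerk Measurements in Passive Control of Flexible-joint Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tracking controllers for flexible-joint robots (FJRs) use link acceleration and jerk to stay passive under unknown external torques. We show that neither signal is needed, given a known model, exact positions and velocities, and a positive but arbitrarily small energy stored in the controller. A smooth controller with one scalar state tracks globally in free motion and is passive from the external torque to a link velocity error. At a set point it passively renders any stiffness, even above that of the joint springs. For an analytic robot in this mode, all signals and the gain stay bounded in contact with every finite-dimensional analytic passive environment with proper energy. We also prove matching limitations when the link damping is too weak in an explicit sense. Then no controller in a class containing linear state and acceleration feedback is passive. Moreover, for concave sublinear $\psi$, motor acceleration $O(\psi(t))$ along all bounded link motions with bounded acceleration is compatible with passivity if and only if $\int_0^\infty\psi^{-2}<\infty$. This holds for any sensors, and our controller attains every such rate.
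\end{abstract}

\end{frontmatter}

\section{Introduction}

In an FJR the motors act on the links through springs, while the environment acts on the links directly. Free motion of such robots is well understood. In \cite{Spong} the tracking problem is treated by feedback linearization and by singular perturbation, and an adaptive design for stiff joints is given in \cite{Ghorbel}. Global backstepping and passivity-based schemes are compared in \cite{Brogliato}. In \cite{Loria} higher link derivatives are replaced by approximate differentiation. The global designs typically choose a torque for the rigid robot and differentiate it twice, which introduces link acceleration and jerk. In free motion these can be computed from the state. Under contact they contain the unknown external torque and its derivative.

For contact, the standard requirement is passivity at the link port. The set-point controllers of \cite{Albu} and \cite{Donaire} have this property. The tracking controller of \cite{Keppler} obtains it by using acceleration and jerk. Without these signals there are known limits. In \cite{Vallery} and \cite{Tosun}, cascaded controllers are shown to be passive only if the rendered stiffness is below that of the physical spring. \cite{Kenanoglu} establish the physical stiffness as a bound for causal controllers in general. The bound is relaxed by physical damping, either across the spring, as in the latter paper, or at the load, as in \cite{Haninger}. For linear systems, \cite{Arcak} characterize when a port different from the control port can be made strictly passive by feedback.

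In the port-Hamiltonian (pH) framework, \cite{RB17} solve the tracking problem for FJRs by virtual differential passivity based control (v-dPBC); see also \cite{RB20}. They leave open the removal of acceleration and jerk measurements. We address this question in the situation where those signals cannot be computed: \emph{can an FJR under unknown link torques retain the tracking and passivity properties of the rigid design, using positions and velocities only?}

We show that it can, assuming a known model, exact measurements and unsaturated motors. The results are as follows.
\begin{itemize}
\item A smooth controller with one scalar state gives global tracking in free motion, and an exact dissipation inequality for all locally square integrable external torques. The stiffness is arbitrary and no physical damping is needed (Theorem \ref{thm:main}). With one state per joint, constant triangular inertial couplings between rotors and links are also covered (Proposition \ref{prop:full}).
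\item For analytic data, in the tracking and set-point modes defined below, the gain is bounded along every bounded interaction with a finite-dimensional environment. In set-point mode, interactions with passive environments with proper energy are always bounded (Theorem \ref{thm:env}).
\item When the link damping is too weak, an integral test gives the exact growth of motor acceleration that passivity requires. Further sensors do not improve on the rates attained by our controller (Theorem \ref{thm:test}).
\item Controllers whose response to bounded link velocities is bounded on finite horizons can be passive only if an explicit damping matrix is positive semidefinite. Uniform definiteness suffices (Theorem \ref{thm:regular}). A similar obstruction holds for virtual \emph{differential} passivity (Corollary \ref{cor:diff}).
\end{itemize}

The first result does not contradict the stiffness bound. The frequency-domain notion of passivity used for series elastic actuators lets a system at rest deliver no energy. We use the definition by a nonnegative storage function, and our robot at rest can deliver at most an amount that the designer makes as small as desired. For linear systems the two notions agree, by scaling. For nonlinear controllers this difference removes the bound entirely.

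Several ingredients are classical. Filtering a virtual control instead of differentiating it is the idea of \cite{Swaroop}. A fixed high gain attenuates unmatched inputs, as in \cite{Marino}, but leaves a residual that passivity does not allow. Our gain law is of the type of \cite{Willems}, with a leakage similar to that of \cite{Narendra}. Energy accounting goes back to \cite{Hannaford} and to energy tanks, see \cite{Ferraguti}. Those schemes modify the desired behavior when the budget runs out. Here the bandwidth rises as the tank drains, and the tank never empties. A shrinking funnel, as in \cite{Lee}, could also make the torque error square integrable, but its gain is scheduled to diverge whatever the environment does.

Section 2 develops the adaptive filter and an inequality for analytic systems. Section 3 recalls the rigid design. The controller for FJRs is given in Section 4 and the limitations in Section 5. An example and conclusions follow in Sections 6 and 7.

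\section{Passivity, energy tanks and adaptive bandwidth}

Throughout, $c$ denotes a positive constant that may change from line to line. It may depend on the solution considered, but not on time. Differential inequalities hold almost everywhere.

\begin{definition}[\cite{vdS}]
A system with input $\tau$ and output $y$ is \emph{passive} if there is a function $S\ge0$ of state and time such that $\dot S\le y^\top\tau$ along all solutions.
\end{definition}

\subsection{A filter whose bandwidth is set by a tank}

\begin{definition}
A \emph{profile} is a smooth, nondecreasing, concave function $\psi:[0,\infty)\to(0,\infty)$ with $\psi'(s)\to0$ as $s\to\infty$. It is \emph{admissible} if
\begin{equation}
b(\xi):=\int_\xi^\infty\frac{ds}{\psi(s)^2}
\end{equation}
is finite. We call $b$ the \emph{tank} and put $b_0:=b(0)$.
\end{definition}

For instance, $\psi(s)=\kappa_0(1+s)^{2/3}$ is admissible, with $b_0=3/\kappa_0^2$. Multiplying an admissible profile by a large constant makes $\psi(0)$ large and $b_0$ small.

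Fix an admissible profile, a matrix $K=K^\top>0$ with norm $k$, and $\sigma>0$. Given signals $r$ and $y$, consider
\begin{equation}
\begin{split}
\ddot\eta&=-\kappa^2e-(2\kappa-\rho)\dot\eta,\\
\dot\xi&=\kappa^2|Ke|^2-\sigma|y|^2\xi,\qquad \xi(0)\ge0,
\end{split}
\label{eq:filter}
\end{equation}
where $e:=\eta-r$, $\kappa:=\psi(\xi)$ and
\begin{equation}
\rho:=\frac{\dot\kappa}{\kappa}=\psi'(\xi)\kappa|Ke|^2-\sigma|y|^2\frac{\xi\psi'(\xi)}{\psi(\xi)}.
\label{eq:rho}
\end{equation}
No derivative of $r$ or $y$ appears, and $\xi$ stays nonnegative. Since $\xi/\psi(\xi)^2\le\int_0^\xi\psi^{-2}\le b_0$, the tank satisfies
\begin{equation}
\frac{d}{dt}b(\xi)\le-|Ke|^2+\sigma b_0|y|^2.
\label{eq:tank}
\end{equation}
The term $\rho$ makes the filter a time rescaling of a fixed linear system. Indeed, with $\nu:=\dot\eta/\kappa$,
\begin{equation}
\dot\eta=\kappa\nu,\qquad\dot\nu=-\kappa(e+2\nu).
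\label{eq:scaled}
\end{equation}
Put $W:=|e|^2+|e+\nu|^2$. From $\dot e=\kappa(e+\nu)-\kappa e-\dot r$ and $\frac{d}{dt}(e+\nu)=-\kappa(e+\nu)-\dot r$ we get
\begin{equation}
\dot W\le-\kappa W+3\sqrt W\,|\dot r|.
\label{eq:W}
\end{equation}

\begin{lemma}\label{lem:filter}
Consider a solution of \eqref{eq:filter} on $[0,T)$, $T\le\infty$. Let $y$ be bounded and continuous, and let $r$ be bounded and locally absolutely continuous. Then:
\begin{enumerate}
\item[(a)] $\eta$, $\nu$ and $W$ are bounded.
\item[(b)] $\xi(t)\le c\,(1+\int_0^t|\dot r|^2)$.
\item[(c)] If $\dot r$ is bounded, then $\dot\eta$ is bounded and $|\ddot\eta(t)|\le c\,\psi(t)$.
\item[(d)] If $\dot r$ is bounded and Lipschitz, then $\ddot\eta$ is bounded.
\item[(e)] $\xi$ is bounded if, for some $c_0$ and all $0\le s\le t<T$,
\begin{equation}
\int_s^t|\dot r|^2\le c_0\Big(1+\int_s^t(|y|^2+|e|^2)\Big).
\label{eq:band}
\end{equation}
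\end{enumerate}
\end{lemma}

\begin{pf}
(a) In the time variable $\int_0^t\kappa$, system \eqref{eq:scaled} is linear and time-invariant, with all eigenvalues equal to $-1$ and bounded input $r$.

(b) Let $\bar W:=\sup W$. Choose $\xi_1\ge\xi(0)$ with $\psi'(\xi_1)k^2\bar W\le1/8$. Since $\dot\kappa\le\psi'(\xi)\kappa^2k^2W$,
\begin{equation}
\dot\kappa\le\kappa^2/8\quad\text{whenever }\xi\ge\xi_1.
\label{eq:slow}
\end{equation}
By \eqref{eq:W} and $3\kappa\sqrt W|\dot r|\le\frac38\kappa^2W+6|\dot r|^2$, at such times $\frac{d}{dt}(\kappa W)\le-\frac12\kappa^2W+6|\dot r|^2$. Hence, whenever $\xi\ge\xi_1$,
\begin{equation}
\frac{d}{dt}\big(\xi+4k^2\kappa W\big)\le24k^2|\dot r|^2-k^2\kappa^2|e|^2-\sigma\xi|y|^2.
\label{eq:key}
\end{equation}
If $\xi(t)>\xi_1$, integrate from the last earlier time at which $\xi=\xi_1$. This gives
$\xi(t)\le\xi_1+4k^2\psi(\xi_1)\bar W+24k^2\int_0^t|\dot r|^2$.

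(c) We first show that, for a bounded and locally absolutely continuous function $U\ge0$,
\begin{equation}
\dot U\le-\kappa U+c\sqrt U\quad\Longrightarrow\quad\sup\kappa^2U<\infty.
\label{eq:claim}
\end{equation}
Put $Z:=\kappa^2U$. Where $Z>\psi(\xi_1)^2\sup U$ we have $\xi>\xi_1$, so \eqref{eq:slow} gives $\dot Z\le\kappa(-\frac34Z+c\sqrt Z)$. This is negative for large $Z$, which proves \eqref{eq:claim}.

Taking $U=W$ shows that $\kappa e$, $\dot\eta=\kappa\nu$ and $g:=\kappa(e+2\nu)$ are bounded. Concavity gives $\psi'\le\psi'(0)$ and $\xi\psi'(\xi)\le\psi(\xi)$, so $\rho$ is bounded by \eqref{eq:rho}. Therefore $\ddot\eta=-\kappa g+\rho\dot\eta$ satisfies $|\ddot\eta|\le c\kappa$. By (b) and concavity, $\kappa\le\psi(c(1+t))\le c'\psi(t)$ for a constant $c'$.

(d) Differentiation gives
\[
\ddot e=-\kappa g+(\rho\dot\eta-\ddot r),\qquad\dot g=\kappa(\dot e-2g)+\rho g.
\]
Thus $(\dot e,-g)$ obeys the same homogeneous equations as $(e,\nu)$, with bounded additive terms. The function $U:=|\dot e|^2+|\dot e-g|^2$ is bounded by the proof of (c), and it satisfies the hypothesis of \eqref{eq:claim}. So $\kappa g$ is bounded, and hence so is $\ddot\eta$.

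(e) An admissible profile is unbounded. Choose $\xi_2\ge\xi_1$ with $\psi(\xi_2)^2\ge24c_0$ and $\sigma\xi_2\ge24k^2c_0$. If $\xi(t)>\xi_2$, integrate \eqref{eq:key} from the last earlier time at which $\xi=\xi_2$, and use \eqref{eq:band}. The integrals of $|e|^2$ and $|y|^2$ have nonpositive coefficients, so
$\xi(t)\le\xi_2+4k^2\psi(\xi_2)\bar W+24k^2c_0$. \qed
\end{pf}

\subsection{Analytic systems have finite bandwidth}

The next lemma will supply \eqref{eq:band}. Its first step is the ascending chain argument familiar from analytic observability theory, see \cite{Gauthier}.

\begin{lemma}\label{lem:analytic}
Let $f$, $G$ and $Y_0$ be real analytic maps on $\R^m$, and let $e$ be continuous. Let $X$ be a bounded solution on $[0,T)$ of
\[
\dot X=f(X)+G(X)e,\qquad y=Y_0(X).
\]
Then there is $c$ such that, for all $0\le s\le t<T$,
\[
\int_s^t|\dot y|^2\le c\Big(1+\int_s^t(|y|^2+|e|^2)\Big).
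\]
\end{lemma}

\begin{pf}
Let $Y_j:=L_f^jY_0$ be the iterated Lie derivatives. The ring of analytic germs at a point is Noetherian. So each point has a neighborhood on which $Y_{N+1}=\sum_{j\le N}A_jY_j$, for some $N$ and analytic matrices $A_j$. Applying $L_f$ gives such an identity for every larger $N$ on the same neighborhood. By compactness, there is one $N\ge1$ such that
\begin{equation}
|Y_{N+1}|\le c\sum_{j=0}^N|Y_j|
\label{eq:noether}
\end{equation}
on the closure of the trajectory.

Along the solution, each $Y_j$ is bounded and $\dot Y_j=Y_{j+1}+O(|e|)$. For $1\le j\le N$, integrating $Y_j^\top\dot Y_{j-1}$ by parts yields
\[
\int_s^t|Y_j|^2\le c+c\int_s^t\big((|Y_{j+1}|+|e|)|Y_{j-1}|+|Y_j||e|\big).
\]
Define $a_j:=(1+\int_s^t(|Y_j|^2+|e|^2))^{1/2}$. Absorb the last term by Young's inequality, and note that $1+\int_s^t|e|^2\le a_{j-1}a_{j+1}$. With \eqref{eq:noether}, we obtain a constant $A\ge1$, independent of $s$ and $t$, such that
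\[
a_j^2\le Aa_{j-1}a_{j+1}\ \ (1\le j\le N),\qquad a_{N+1}\le A\max_{j\le N}a_j.
\]
Suppose that $a_1>A^{N+1}a_0$. Induction gives $a_{j+1}/a_j>A^{N+1-j}\ge A$ for $0\le j\le N$. Then the $a_j$ increase and $a_{N+1}>Aa_N$, a contradiction. So $a_1\le A^{N+1}a_0$, and the claim follows from $\dot y=Y_1+O(|e|)$. \qed
\end{pf}

\section{Mechanical port-Hamiltonian systems}

Consider a mechanical system with position $q\in\R^n$, momentum $p=M(q)\dot q$ and energy $H_\ell=\frac12p^\top M^{-1}(q)p+P(q)$. Under a force $F$ its pH equations are
\[
\dot q=\frac{\partial H_\ell}{\partial p},\qquad\dot p=-\frac{\partial H_\ell}{\partial q}-D(q)\frac{\partial H_\ell}{\partial p}+F,
\]
or equivalently
\begin{equation}
M(q)\ddot q+[C(q,\dot q)+D(q)]\dot q+\nabla P(q)=F.
\label{eq:rigid}
\end{equation}
The matrix $C$ is built from the Christoffel symbols. With $\partial_vM$ the derivative of $M$ in the direction $v$,
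\begin{equation}
\begin{split}
C(q,v)w&=C(q,w)v,\\
C(q,v)+C(q,v)^\top&=\partial_vM(q).
\end{split}
\label{eq:christoffel}
\end{equation}

\begin{assumption}\label{as:links}
$M$, $D$ and $P$ are smooth, $m_1I\le M(q)\le m_2I$ with $m_1>0$, and $D=D^\top\ge0$. The reference $q_d(t)$ is smooth, and it and each of its derivatives are bounded.
\end{assumption}

Choose $\lambda\ge0$ and symmetric matrices $K_p>0$ and $K_d\ge dI$, with $d>0$. Define
\[
\tq:=q-q_d,\quad w:=\dot q_d-\lambda\tq,\quad y:=\dot q-w,\quad x:=(\tq,y),
\]
and the rigid control law
\begin{equation}
\begin{split}
\alpha(x,t):={}&M(q)\dot w+[C(q,\dot q)+D(q)]w\\
&+\nabla P(q)-K_p\tq-K_dy,
\end{split}
\label{eq:alpha}
\end{equation}
where $\dot w=\ddot q_d-\lambda y+\lambda^2\tq$. We call $\lambda>0$ the \emph{tracking mode}. In this case \eqref{eq:alpha} is the law of \cite{RB17}, Lemma 2, with linear gains and the virtual state set equal to the actual one; it is of the type introduced by \cite{Slotine}. For $\lambda=0$ it is the law of \cite{Paden}. We call $\lambda=0$ with constant $q_d$ the \emph{set-point mode}. Then $y=\dot q$, and $K_p$ is the desired stiffness. The following facts are standard.

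\begin{lemma}\label{lem:rigid}
Under Assumption \ref{as:links}, system \eqref{eq:rigid} with $F=\alpha+F_0$ becomes
\begin{equation}
\begin{split}
\dot{\tq}&=y-\lambda\tq,\\
M\dot y&=-(C+D+K_d)y-K_p\tq+F_0.
\end{split}
\label{eq:error}
\end{equation}
The function $V:=\frac12y^\top My+\frac12\tq^\top K_p\tq$ satisfies
\begin{equation}
\dot V\le y^\top F_0-d|y|^2-\lambda\tq^\top K_p\tq.
\label{eq:V}
\end{equation}
For each bounded set of values of $x$, there are $c_1,c_2>0$ and a function $V_1(x,t)$, lying between two positive multiples of $|x|^2$, such that on this set
\begin{equation}
\dot V_1\le-c_1|x|^2+c_2|F_0|^2.
\label{eq:V1}
\end{equation}
\end{lemma}

\begin{pf}
Substitution gives \eqref{eq:error}, and \eqref{eq:christoffel} then gives \eqref{eq:V}. On a bounded set, \eqref{eq:error} and Young's inequality give
\[
\tfrac{d}{dt}(\tq^\top My)\le-\tfrac12\tq^\top K_p\tq+c(|y|^2+|F_0|^2).
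\]
Take $V_1:=V+\epsilon\,\tq^\top My$ with $\epsilon>0$ small. \qed
\end{pf}

\section{Passive tracking controller for flexible-joint robots}

\subsection{Flexible-joint robots as two-port systems}

Let $q$ be the link positions and $\theta\in\R^n$ the motor positions. We use the model of \cite{Spong}, with energy
\[
H=H_\ell+\tfrac12\dot\theta^\top J\dot\theta+\tfrac12(\theta-q)^\top K(\theta-q).
\]
It has a control port $(u,\dot\theta)$ and a link port $(\tau,\dot q)$:
\begin{align}
M\ddot q+(C+D)\dot q+\nabla P&=K(\theta-q)+\tau,\label{eq:link}\\
J\ddot\theta+D_m\dot\theta+K(\theta-q)&=u.\label{eq:motor}
\end{align}

\begin{assumption}\label{as:motors}
$J>0$, $K>0$ and $D_m\ge0$ are constant symmetric matrices. The model is known and $(q,\dot q,\theta,\dot\theta)$ is measured exactly.
\end{assumption}

Assumptions \ref{as:links} and \ref{as:motors} are in force from now on. The controllers we construct do not use $\tau$.

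\subsection{Controller design}

Define the nominal motor position $\theta_d:=q_d+K^{-1}\alpha(0,t)$, and put
\[
\eta:=\theta-\theta_d,\qquad r:=\tq+K^{-1}[\alpha(x,t)-\alpha(0,t)].
\]
For $e=\eta-r$ we have
\begin{equation}
Ke=K(\theta-q)-\alpha,
\end{equation}
the difference between the spring torque and the rigid control law. Thus the links obey \eqref{eq:error} with $F_0=\tau+Ke$.

Choose an admissible profile $\psi$ and $0<\sigma\le d^2/(4b_0)$. The controller is
\begin{equation}
\begin{split}
u={}&K(\theta-q)+D_m\dot\theta\\
&+J\big[\ddot\theta_d-\kappa^2e-(2\kappa-\rho)(\dot\theta-\dot\theta_d)\big],\\
\dot\xi={}&\kappa^2|Ke|^2-\sigma|y|^2\xi,\qquad\xi(0)\ge0,
\end{split}
\label{eq:controller}
\end{equation}
with $\kappa=\psi(\xi)$ and $\rho$ given by the right side of \eqref{eq:rho}. It is smooth in $(q,\dot q,\theta,\dot\theta,\xi,t)$, and it neither measures nor computes link acceleration or jerk. It turns \eqref{eq:motor} into \eqref{eq:filter}.

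The function $r(x,t)$ vanishes at $x=0$, and its derivatives are bounded for bounded $x$, uniformly in $t$. So, for $x$ in a bounded set,
\begin{equation}
|\dot r|\le c(|x|+|\dot y|),\qquad|\dot y|\le c(|x|+|e|+|\tau|).
\label{eq:rdot}
\end{equation}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:link}, \eqref{eq:motor} with the controller \eqref{eq:controller}, for any $\lambda\ge0$, $K_p>0$, $K_d\ge dI$ and any initial state.
\begin{enumerate}
\item[(i)] For every locally square integrable $\tau$, the solution exists on $[0,\infty)$. The function $S:=V+b(\xi)/d\ge0$ satisfies
\begin{equation}
\dot S\le y^\top\tau-\frac d2|y|^2-\lambda\tq^\top K_p\tq,
\label{eq:passive}
\end{equation}
and the torque error satisfies
\begin{equation}
\int_0^t|Ke|^2\le b_0+\sigma b_0\int_0^t|y|^2.
\label{eq:L2}
\end{equation}
\item[(ii)] If $\tau=0$, then $\xi$ and $u$ are bounded and $(x,\eta,\dot\eta)\to0$. There is $\kappa_*$, independent of the initial state, of $\psi$ and of $\sigma$, such that each solution converges exponentially if $\psi(0)\ge\kappa_*$.
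\item[(iii)] Let $\tau$ and $x$ be bounded; for $\lambda>0$ the first implies the second. Then $\theta$ and $\dot\theta$ are bounded and $|u(t)|\le c\,\psi(t)$. If $\tau$ is also Lipschitz, then $u$ is bounded.
\item[(iv)] In set-point mode, if the links are held at $\bar q$ from some time on, then $\tau\to K_p(\bar q-q_d)$ exponentially.
\end{enumerate}
\end{theorem}

The storage function exceeds that of the rigid robot by at most $b_0/d$. Both $b_0$ and $\sigma b_0$ can be made arbitrarily small, and no relation between $K_p$ and $K$ is required.

\begin{pf}
(i) Add \eqref{eq:V} to $1/d$ times \eqref{eq:tank}. Since $y^\top Ke\le\frac d4|y|^2+\frac1d|Ke|^2$ and $\sigma b_0/d\le d/4$, we obtain \eqref{eq:passive} on the maximal interval of existence $[0,T)$. Integrating \eqref{eq:tank} gives \eqref{eq:L2}.

Suppose $T<\infty$. By \eqref{eq:passive}, $\dot S\le|\tau|^2/(2d)$, so $x$ and $r$ are bounded. Lemma \ref{lem:filter}(a) bounds $\eta$, $\nu$ and $e$. Then $\dot r\in L^2(0,T)$ by \eqref{eq:rdot}, and Lemma \ref{lem:filter}(b) bounds $\xi$. Hence $\dot\eta=\kappa\nu$ is bounded too. The whole state is bounded, which contradicts maximality.

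(ii) By \eqref{eq:passive} and \eqref{eq:L2}, $x$ is bounded and $y,e\in L^2$. Inequality \eqref{eq:V1} then gives $x\in L^2$ and $x\to0$. Thus $\dot r\in L^2$, and $\xi$ is bounded by Lemma \ref{lem:filter}(b). From \eqref{eq:W},
\begin{equation}
\dot W\le-\frac{\psi(0)}2W+\frac{9}{2\psi(0)}|\dot r|^2,
\label{eq:WL2}
\end{equation}
so $W\to0$. Hence $\eta=e+r$ and $\dot\eta=\kappa\nu$ tend to zero, and $u$ is bounded.

Eventually $|x|\le1$. Take $V_1$, $c_1$, $c_2$ for this ball, and $c_3$ with $|\dot r|\le c_3(|x|+|e|)$ on it. These do not depend on the solution, on $\psi$ or on $\sigma$. Put
\[
\kappa_*:=1+c_2k^2+3c_3+9c_3^2/(2c_1).
\]
If $\psi(0)\ge\kappa_*$, then \eqref{eq:W} and \eqref{eq:V1} give
\[
\tfrac{d}{dt}(V_1+W)\le-\tfrac{c_1}2|x|^2-W.
\]
Since $\kappa$ is bounded, $(x,\eta,\dot\eta)$ decays exponentially.

(iii) If $\lambda>0$ and $\tau$ is bounded, then \eqref{eq:passive} and $b\le b_0$ give $\dot S\le c-c'S$ with $c'>0$. So $x$ is bounded. Now let $\tau$ and $x$ be bounded. Then $e$ is bounded by Lemma \ref{lem:filter}(a), and $\dot x$, $\dot r$ are bounded by \eqref{eq:rdot}. Lemma \ref{lem:filter}(c) and \eqref{eq:motor} give the bounds on $\dot\theta$ and $u$. In particular, $e$ is Lipschitz. If $\tau$ is Lipschitz, so is $\dot x$ by \eqref{eq:error}, and hence so is $\dot r$. Lemma \ref{lem:filter}(d) then applies.

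(iv) Here $r$ is eventually constant, so $e\to0$ exponentially by \eqref{eq:W}. With $y=0$, \eqref{eq:error} reads $\tau=K_p\tq-Ke$. \qed
\end{pf}

\subsection{Interconnection with an environment}

Theorem \ref{thm:main} allows the gain to grow under persistent interaction. We now exclude this for a large class of environments, unknown to the controller, of the form
\begin{equation}
\begin{split}
\dot x_e&=f_e(x_e,q,\dot q),\\
\tau&=h_e(x_e,q,\dot q)-M_e(x_e,q)\ddot q.
\end{split}
\label{eq:env}
\end{equation}
The state $x_e$ has any finite dimension. The matrix $M_e=M_e^\top\ge0$ represents inertia attached rigidly to the links.

\begin{theorem}\label{thm:env}
Consider \eqref{eq:link}, \eqref{eq:motor}, \eqref{eq:controller}, \eqref{eq:env} in tracking or set-point mode. Let $q_d=h_d(x_d)$, where $x_d$ is a bounded solution of a finite-dimensional system $\dot x_d=f_d(x_d)$. Let $M$, $D$, $P$, $f_e$, $h_e$, $M_e$, $f_d$ and $h_d$ be real analytic.
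\begin{enumerate}
\item[(i)] If $(x,x_e)$ is bounded along a maximal solution, then this solution exists on $[0,\infty)$, and $\theta$, $\dot\theta$, $\kappa$ and $u$ are bounded.
\item[(ii)] In set-point mode, suppose that some $C^1$ function $H_e(x_e,q,\dot q)\ge0$ satisfies $\dot H_e\le-\dot q^\top\tau$. Suppose also that $H_e\to\infty$ as $|x_e|\to\infty$, uniformly for bounded $(q,\dot q)$. Then (i) applies to every solution, and
\[
\dot q\to0,\qquad\tau-K_p(q-q_d)\to0.
\]
\end{enumerate}
\end{theorem}

\begin{pf}
(i) Insert \eqref{eq:env} and $\ddot q=\dot y+\dot w$ in \eqref{eq:error}. Since $M+M_e$ is invertible, $X:=(x,x_e,x_d)$ satisfies an equation $\dot X=f(X)+G(X)e$ with analytic $f$ and $G$. Lemma \ref{lem:analytic} therefore bounds $\int_s^t|\dot y|^2$ by a multiple of the right side of \eqref{eq:band}.

In tracking mode, $\dot{\tq}=y-\lambda\tq$ and boundedness of $\tq$ give $\int_s^t|\tq|^2\le c(1+\int_s^t|y|^2)$. So \eqref{eq:band} follows from \eqref{eq:rdot}. In set-point mode, $r$ does not depend explicitly on $t$ and $\dot{\tq}=y$. So $|\dot r|\le c(|y|+|\dot y|)$, and \eqref{eq:band} follows again. By Lemma \ref{lem:filter}(a) and (e), the whole state is bounded. Hence the solution is global and $u$ is bounded.

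(ii) By \eqref{eq:passive}, $\frac{d}{dt}(S+H_e)\le-\frac d2|y|^2$. So $x$ and $H_e$ are bounded, hence so is $x_e$, and (i) applies. Also $y\in L^2$, and $e\in L^2$ by \eqref{eq:L2}. The solution is a bounded trajectory of a smooth autonomous system, so $\dot e$, $\dot y$ and $\ddot y$ are bounded. Barbalat's lemma gives $e,y,\dot y\to0$. Now \eqref{eq:error} gives $\tau-K_p\tq\to0$. \qed
\end{pf}

\begin{remark}
Part (i) does not require a passive environment. In tracking mode it applies, by Theorem \ref{thm:main}(iii), whenever $q_d$ and $\tau$ are finite sums of sinusoids. The bound on $\kappa$ depends on the solution. In part (ii) we do not claim Lyapunov stability of individual equilibria. The controller may release energy while it raises its gain, but the net amount is at most $b_0/d$.
\end{remark}

\subsection{Inertial couplings between rotors and links}

Model \eqref{eq:link}, \eqref{eq:motor} neglects the rotation that a rotor receives from the preceding links. To include it, replace the rotor kinetic energy by $\frac12\dot\vartheta^\top J\dot\vartheta$ with $\vartheta:=\theta+Lq$. As in \cite{DeLuca}, let $L$ be constant and strictly lower triangular, and let $J$ and $K$ be diagonal. The equations become
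\begin{equation}
\begin{split}
M\ddot q+(C+D)\dot q+\nabla P+L^\top J\ddot\vartheta&=K(\theta-q)+\tau,\\
J\ddot\vartheta+D_m\dot\theta+K(\theta-q)&=u.
\end{split}
\label{eq:full}
\end{equation}

\begin{proposition}\label{prop:full}
For \eqref{eq:full} and any admissible profile, there is a smooth state feedback with states $\xi_1,\dots,\xi_n\ge0$ having the following properties. For every initial state and every locally square integrable $\tau$, the solution is global, and \eqref{eq:passive} holds with $S=V+\sum_ib(\xi_i)/d$. If $\tau=0$, all signals are bounded and $x\to0$.
\end{proposition}

\begin{pf}
The matrix $B:=K^{-1}L^\top J$ is strictly upper triangular. So back substitution in
\[
\vartheta_d-B\ddot\vartheta_d=(I+L)q_d+K^{-1}\alpha(0,t)
\]
defines a bounded $\vartheta_d$ with bounded derivatives. Put $\eta:=\vartheta-\vartheta_d$, $\hat r:=r+L\tq+B\ddot\eta$ and $e:=\eta-\hat r$. The links again obey \eqref{eq:error} with $F_0=\tau+Ke$.

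For each $i$, prescribe $\ddot\eta_i$ and $\dot\xi_i$ by a scalar copy of \eqref{eq:filter}, with inputs $\hat r_i$ and $y$, stiffness $K_{ii}$, and $0<\sigma\le d^2/(4nb_0)$. Since $\hat r_i$ involves $\ddot\eta_j$ only for $j>i$, this defines $\ddot\eta_n,\dots,\ddot\eta_1$ in turn as smooth functions of state and time. The second equation of \eqref{eq:full} then defines $u$. Summing the tank inequalities gives \eqref{eq:passive}, and \eqref{eq:L2} with $nb_0$ in place of $b_0$.

Let $[0,T)$ be the maximal interval, and suppose that $T<\infty$ or $\tau=0$. By \eqref{eq:passive}, \eqref{eq:L2} and Lemma \ref{lem:rigid}, $x$ is bounded and $x,e,\dot x\in L^2(0,T)$. We show by descending induction that $\ddot\eta_i$ is bounded and has derivative in $L^2(0,T)$. If this holds for all $j>i$, then $\hat r_i$ is bounded with derivative in $L^2$. Lemma \ref{lem:filter}(a) and (b) bound $e_i$, $\nu_i$ and $\xi_i$. By \eqref{eq:WL2}, $\nu_i\in L^2$, and so $\dot e_i,\dot\nu_i,\dot\xi_i\in L^2$. Since $\ddot\eta_i$ is a smooth function of $(e_i,\nu_i,\xi_i,y)$, the induction step follows.

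Thus all signals are bounded, which excludes $T<\infty$. For $\tau=0$, \eqref{eq:V1} gives $x\to0$. \qed
\end{pf}

\section{Limitations of passive controllers}

We return to \eqref{eq:link}, \eqref{eq:motor}. To cover all controllers at once, we describe a controller by its response to imposed motions of the links.

\begin{definition}
A \emph{link motion} is a smooth $q:[0,\infty)\to\R^n$ with $x(0)=0$. It is \emph{tame} if $q$, $\dot q$ and $\ddot q$ are bounded. A \emph{control law} assigns to each link motion a motor motion $\theta$ with locally Lipschitz velocity; $\tau$ and $u$ are then given by \eqref{eq:link}, \eqref{eq:motor}. The law is \emph{passive} if $\int_0^ty^\top\tau$ is bounded below, uniformly over link motions and $t\ge0$.
\end{definition}

A control law may use any derivative of $q$, the torque $\tau$, or even the future of $q$. By Lemma \ref{lem:filter}(a), (b) and \eqref{eq:passive}, controller \eqref{eq:controller} with fixed initial values of $\theta$, $\dot\theta$ and $\xi$ is a passive control law.

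Substitute $\dot q=y+w$ in \eqref{eq:link} and use \eqref{eq:christoffel}. This gives
\begin{equation}
\begin{split}
\tau={}&M\dot y+C(q,\dot q)y+[D-\lambda M+C(q,w)]y\\
&+h(\tq,t)-K\eta,
\end{split}
\label{eq:tau}
\end{equation}
where
\[
h:=M(\ddot q_d+\lambda^2\tq)+[C(q,w)+D]w+\nabla P+K(q-\theta_d).
\]
The function $h$ does not depend on $y$, and $h(0,t)=0$. Hence every control law satisfies
\begin{equation}
y^\top\tau=\frac{d}{dt}\Big(\frac12y^\top My\Big)+y^\top Ry+y^\top(h-K\eta),
\label{eq:power}
\end{equation}
with the \emph{effective damping matrix}
\begin{equation}
R(q,t):=D(q)-\lambda M(q)+\tfrac12\partial_wM(q).
\end{equation}
A vibration along a negative direction of $R$ extracts energy unless the motors follow it.

\subsection{The exact cost of passivity}

\begin{assumption}\label{as:weak}
There are $T_0,\gamma>0$ such that every interval of length $T_0$ contains a time $t$ at which $R(q_d(t),t)$ has an eigenvalue at most $-\gamma$.
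\end{assumption}

This holds for every reference if $D=0$ and $\lambda>0$. Indeed, for a unit vector $v$, the mean of $v^\top R(q_d(t),t)v$ over an interval of length $T_0$ is at most $m_2/(2T_0)-\lambda m_1$. It also holds if $D=0$, $\lambda=0$, and $M(q_d(t))$ is periodic and not constant.

\begin{theorem}\label{thm:test}
Under Assumption \ref{as:weak}, the following are equivalent for a profile $\psi$.
\begin{enumerate}
\item[(i)] Some passive control law has $\ddot\theta(t)=O(\psi(t))$ along each tame link motion.
\item[(ii)] $\int_0^\infty\psi(t)^{-2}dt<\infty$.
\end{enumerate}
When they hold, controller \eqref{eq:controller} is such a law, and it also has $u(t)=O(\psi(t))$ along each tame link motion.
\end{theorem}

Thus no passive law keeps the motor acceleration bounded along all tame motions. The rate $\sqrt{t\log t}$ is impossible with any sensors, while $\sqrt t\,\log t$ is attained with positions and velocities.

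\begin{pf}
Along a tame motion, $y$, $r$ and $\dot r$ are bounded. So (ii) implies (i) and the last assertion, by Lemma \ref{lem:filter}(a) and (c).

Now assume (i), and suppose that the integral diverges. The matrix $R(q_d(t),t)$ is Lipschitz in $t$. So there are $\ell\in(0,T_0)$, times $t_j\in[2jT_0,(2j+1)T_0]$ and unit vectors $v_j$, $j\ge1$, with
\[
v_j^\top R(q_d(t),t)v_j\le-\gamma/2\quad\text{on }I_j:=[t_j,t_j+\ell].
\]
Put $\psi_j:=\psi((2j+2)T_0)$, so that $\sum_j\psi_j^{-2}=\infty$, and
\[
\omega_j:=\psi_j\Big(1+\sum_{i\le j}\psi_i^{-2}\Big)^{1/2}.
\]
Then $\omega_j/\psi_j\to\infty$, and $\sum_j\omega_j^{-2}=\infty$ by the Abel--Dini theorem.

Let $\chi\ne0$ be smooth with compact support in $(0,\ell)$. Define
\[
\zeta(t):=\sum_jv_j\,\omega_j^{-4}\chi(t-t_j)\sin\big(\omega_j(t-t_j)\big)
\]
and $q:=q_d+\ddot\zeta$. On $I_j$ we have $\zeta^{(i)}=O(\omega_j^{i-4})$ for $0\le i\le4$, uniformly in $j$. So $q$ is a tame link motion. Outside the intervals $I_j$ we have $y=0$, and on $I_j$
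\[
y=-v_j\,\omega_j^{-1}\chi(t-t_j)\cos\big(\omega_j(t-t_j)\big)+O(\omega_j^{-2}).
\]

Integrate \eqref{eq:power} over $I_j$. The first term contributes zero. Since $\tq=O(\omega_j^{-2})$, we have $\int_{I_j}y^\top h=O(\omega_j^{-3})$ and
\[
\int_{I_j}y^\top Ry\le-\Big(\frac\gamma4\int\chi^2+o(1)\Big)\omega_j^{-2}.
\]
Since $y$ is the second derivative of $\dot\zeta+\lambda\zeta$, two integrations by parts and (i) give
\[
\int_{I_j}y^\top K\eta=\int_{I_j}(\dot\zeta+\lambda\zeta)^\top K\ddot\eta=O(\psi_j\omega_j^{-3}),
\]
which is $o(\omega_j^{-2})$. Hence $\int_{I_j}y^\top\tau\le-c\,\omega_j^{-2}$ for large $j$. The sum over $j$ diverges to $-\infty$, contradicting passivity. \qed
\end{pf}

\subsection{Regular controllers and differential passivity}

\begin{definition}
A control law is \emph{regular} if it is causal and, for all $T,A>0$, the motor velocities on $[0,T]$ are uniformly bounded over link motions with $|\dot q|\le A$ on $[0,T]$.
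\end{definition}

Suppose that motors and controller form a finite-dimensional, locally Lipschitz system driven by $(q,\dot q,t)$, which is forward complete for all bounded measurable $\dot q$. Then the law is regular, because a forward complete system with inputs in a compact set has bounded reachable sets on finite horizons (\cite{Lin}, Proposition 5.1). Linear time-invariant feedback of the state and the link acceleration, plus feedforward, is also regular. To see this, remove $\ddot q$ by subtracting a linear function of $\dot q$ from the state of motors and controller.

\begin{theorem}\label{thm:regular}
\begin{enumerate}
\item[(i)] If some regular control law is passive, then $R(q,t)\ge0$ for all $q\in\R^n$ and $t\ge0$.
\item[(ii)] If $R(q,t)\ge\gamma I$ for some $\gamma>0$ and all $(q,t)$, then there is a smooth static state feedback that is regular and passive, and gives $x\to0$ from every initial state when $\tau=0$.
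\end{enumerate}
\end{theorem}

\begin{pf}
(i) Suppose that $v^\top R(\bar q,\bar t)v<0$. By continuity we may take $\bar t>0$. Choose a link motion $q_0$ with $q_0(\bar t)=\bar q$ and $y=0$ for $t\ge\bar t$. Choose $I=[\bar t,\bar t+\ell]$ on which $v^\top R(q_0(t),t)v<0$, and a smooth $\chi\ne0$ supported in the interior of $I$. Consider
\[
q=q_0+\zeta,\qquad\zeta:=A\omega^{-1}\chi(t)\sin(\omega t)\,v.
\]
By causality, the supply on $[0,\bar t]$ does not depend on $A$ or $\omega$.

Fix $A$ and let $\omega\to\infty$. The link velocities are uniformly bounded on $[0,\bar t+\ell]$, so $\eta$ and $\dot\eta$ are too. On $I$ we have $y=\dot\zeta+\lambda\zeta$ and $h(\tq,t)=h(q_0-q_d,t)+O(1/\omega)$. One integration by parts gives $\int_Iy^\top(h-K\eta)=O(1/\omega)$. By \eqref{eq:power},
\[
\int_Iy^\top\tau\;\longrightarrow\;\frac{A^2}2\int_I\chi^2\,v^\top R(q_0(t),t)v\,dt.
\]
The limit tends to $-\infty$ as $A\to\infty$, so the law is not passive.

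(ii) Put $r_0(\tq,t):=K^{-1}(h-K_p\tq)$ and $e_0:=\eta-r_0$. By \eqref{eq:power},
\[
\dot V=y^\top\tau-y^\top Ry-\lambda\tq^\top K_p\tq+y^\top Ke_0.
\]
Write $\dot r_0=Ny+r_1$, where $N:=\partial r_0/\partial\tq$ and $r_1:=\partial r_0/\partial t-\lambda N\tq$. With the Frobenius norm, define
\[
k_0:=1+\frac{\|K-N\|^2}{2\gamma},\quad\mu:=r_1-k_0e_0,\quad z:=\dot\eta-\mu.
\]
Since $\mu$ depends only on positions and time, $\dot\mu$ is a function of state and time. Choose $u$ so that $\ddot\eta=\dot\mu-e_0-z$. Then
\[
\dot e_0=-k_0e_0+z-Ny,\qquad\dot z=-e_0-z.
\]
These equations bound $e_0$, $z$ and $\dot\eta$ in terms of their initial values and a bound on $x$. So the law is regular. The function $S_0:=V+\frac12(|e_0|^2+|z|^2)$ satisfies
\[
\dot S_0\le y^\top\tau-\tfrac\gamma2|y|^2-|e_0|^2-|z|^2,
\]
so the law is passive. For $\tau=0$, the state and its first two derivatives are bounded. Barbalat's lemma gives $y,\dot y,e_0\to0$. Since $h-K\eta=K_p\tq-Ke_0$, equation \eqref{eq:tau} gives $\tq\to0$. \qed
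\end{pf}

Controller \eqref{eq:controller} escapes part (i) because it relies on the link velocity being generated by a locally square integrable force. Differential passivity leaves no such escape. Given a smooth $q(t)$, the virtual robot of \cite{RB17} with a link port added is
\begin{equation}
\begin{split}
M(q)\ddot q_v&+[C(q,\dot q)+D(q)]\dot q_v+\nabla P(q_v)\\
&=K(\theta_v-q_v)+\tau_v,
\end{split}
\label{eq:virtual}
\end{equation}
together with a copy of \eqref{eq:motor}. Its link output is $y_v:=\dot q_v-\dot q_d+\lambda(q_v-q_d)$.

\begin{corollary}\label{cor:diff}
Let the virtual robot be controlled by a smooth, finite-dimensional, possibly dynamic feedback of $(q_v,\dot q_v,\theta_v,\dot\theta_v,t)$. If the variational system along a solution on $[0,T]$, $T>0$, is passive from $\delta\tau_v$ to $\delta y_v$, then $D(q(t))\ge\lambda M(q(t))$ on $[0,T]$.
\end{corollary}

\begin{pf}
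Varying \eqref{eq:virtual} gives
\[
\begin{split}
\delta y_v^\top\delta\tau_v={}&\tfrac{d}{dt}\big(\tfrac12\delta y_v^\top M\delta y_v\big)+\delta y_v^\top(D-\lambda M)\delta y_v\\
&+\delta y_v^\top\big(O(|\delta q_v|)-K\delta\theta_v\big).
\end{split}
\]
The variations of motors and controller obey a linear system with continuous coefficients, driven by $(\delta q_v,\delta\dot q_v)$. Such a system is regular. If $D-\lambda M$ has a negative direction on some subinterval, start from zero variation and take $\delta q_v=\zeta$ as in the proof of Theorem \ref{thm:regular}(i). The same computation shows that the supply is unbounded below. \qed
\end{pf}

This concerns the link port. The differential passivity established in \cite{RB17} is at an auxiliary motor input and is not affected.

\section{Example: A single flexible joint}

We evaluate the conditions for the joint and tuning simulated in \cite{RB17}. In SI units,
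\[
M=0.031,\quad D=0.2,\quad\lambda=10,\quad K_p=20,\quad K_d=0.6,
\]
and $K=31$ or $K=3.1$. Here $R=0.2-0.31=-0.11$, so Assumption \ref{as:weak} holds for every reference. By Theorem \ref{thm:regular}, no regular controller makes this robot passive from $\tau$ to $y$. By Corollary \ref{cor:diff}, no smooth state feedback makes its virtual system differentially passive at that port.

Now take \eqref{eq:controller} with $\psi(s)=100(1+s)^{2/3}$ and $d=0.6$. Then $b_0=3\cdot10^{-4}$, and any $\sigma\in(0,300]$ is allowed. The closed loop is passive and tracks globally in free motion, for both values of $K$. The tank holds at most $b_0/d=0.5$ mJ.

The same tank serves in set-point mode with $K=3.1$ and $K_p=310$, even if $D=0$. The robot then passively renders one hundred times its physical stiffness, and Theorem \ref{thm:env}(ii) applies.

\section{Conclusion}

An FJR can retain the tracking and link-port passivity of the rigid design without acceleration or jerk measurements, at any stiffness, if its controller may store an arbitrarily small energy. When the link damping is too weak, regular controllers cannot be passive, and the proposed controller attains every growth rate of motor acceleration, within the class of profiles, that any passive law can attain.

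The results assume a known model and exact measurements, with no delay or saturation. Theorems \ref{thm:test} and \ref{thm:regular} show that, under weak damping, exact passivity against all environments is incompatible with a fixed bound on motor acceleration. The least shortage of passivity under such a bound, the effect of measurement noise, and the case of Theorem \ref{thm:regular} where $R$ is only semidefinite are not settled here.

\end{document}
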